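# Nonlinear Prices, Private Demand, Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a homogeneous goods market in which firms post nonlinear tariffs and buyers, who privately know their demand, search sequentially. A continuum of types shifts inverse demand in parallel. We assume that the lowest type has no gains from trade, that no unit is priced below marginal cost, and that the type density satisfies a regularity condition met by the uniform and the truncated exponential and normal densities. For every positive search cost there is exactly one symmetric reservation equilibrium. Firms randomize over tariffs that all types rank in the same way, and none of these is a two-part tariff. A lower search cost weakly benefits every type. The marginal-cost two-part tariffs of the model with identical demands bound what any buyer loses, and they describe the market to first order as the search cost vanishes. Existence and uniqueness also hold under noisy search and under exogenous information.

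## 1 Introduction

This paper studies nonlinear pricing when buyers differ in how much they want to consume and must search to learn what firms offer. Electricity and mobile data are examples. The product is much the same at every supplier, comparing offers takes time, and a supplier cannot tell a heavy user from a light one. A tariff must then sort buyers by their demand, and it must also keep each of them from looking elsewhere.

Atayev (2021) introduces nonlinear prices into the sequential search model of Stahl (1989), with all buyers sharing one demand curve. In his equilibrium firms price at marginal cost and randomize over a fixed fee. With identical demands there is nothing to screen, so the classical reason for nonlinear pricing is absent.

Private demand makes the problem much harder. A mixed strategy is now a distribution over functions. A firm can be the best deal for some types and the worst for others. The reservation utility is a function of the type, and it depends on the whole distribution of tariffs. The equal-profit condition, which solves the usual search model, supplies only one equation for each unknown function.

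We solve this model for a continuum of types and a general downward sloping demand curve. Types shift inverse demand in parallel, the lowest type has no gains from trade, marginal prices are not below marginal cost, and the type density is regular in the sense of Assumption 1. Our main result, Proposition 2, is that a symmetric reservation equilibrium exists and is unique. We impose neither smoothness nor an ordering on the equilibria considered. It is a conclusion that firms randomize over a one-parameter family of tariffs that all types rank alike. The least generous of them solves a monopoly problem in which the buyer's outside option is the average market offer less the search cost, or zero if that is higher.

No equilibrium tariff is a two-part tariff. Yet Atayev's equilibrium keeps a precise role. Its fees bound the loss of every type at every firm, and it approximates our equilibrium when search is cheap. We also revisit his comparison with linear prices, for search costs high enough that a second search never pays. Nonlinear prices then raise profit. They lower consumer surplus when most buyers compare offers, but can raise it when few do.

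The paper belongs to two literatures. The first concerns nonlinear pricing. Our preferences are those of Mussa and Rosen (1978); see also Maskin and Riley (1984). Jullien (2000) treats monopoly with a given type-dependent outside option, whereas ours is determined in equilibrium. Armstrong and Vickers (2001) and Rochet and Stole (2002) obtain cost-based two-part tariffs in covered markets with brand preferences.

The second concerns dispersed offers, following Varian (1980), Burdett and Judd (1983) and Stahl (1989). Ordered equilibria in menus are due to Garrett, Gomes and Maestri (2019) and, under adverse selection, to Lester, Shourideh, Venkateswaran and Zetlin-Jones (2019). The main analysis in both papers has two types. Fabra and Montero (2022) study product lines with similar frictions. The closest work is Garrett, Gomes and Maestri (2021), who study ordered tariffs with a continuum of types and exogenous information, and who find that imposing linear prices helps consumers but lowers welfare. The first-order approach behind equation (6) below is that of these three authors. To our knowledge, their solution rests on a closed form for uniform types and a quadratic specification. Our contribution is existence without a closed form, uniqueness among all symmetric equilibria, and sequential search.

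Section 2 sets up the model and Section 3 solves it. Section 4 turns to welfare, Section 5 covers two other search technologies, and Section 6 concludes.

## 2 Model

A homogeneous good is produced at zero marginal cost by $n\ge2$ firms. There is a unit mass of buyers. A buyer of type $\theta\in[0,1]$ who pays $T$ for $q$ units obtains $S(\theta,q)-T$, where
$$S(\theta,q)=\theta q-C(q).$$
The function $C$ is twice continuously differentiable, with $C(0)=C'(0)=0$, $C''>0$, and $C'(\bar q)=1$ for some $\bar q$. Inverse demand is thus $\theta-C'(q)$. The first-best surplus is $W(\theta)=\max_qS(\theta,q)$, and the efficient quantity is $W'(\theta)=(C')^{-1}(\theta)$. In particular $W(0)=0$ and $W'(1)=\bar q$.

Types are private and have distribution $G$, with a positive and continuously differentiable density $g$. Write $\gamma=g'/g$ and $M=2+\max|\gamma|$. The following condition is maintained throughout.

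**Assumption 1.** For every $a\in[0,1)$, the function $(\theta-a)\gamma(\theta)$ is concave on $[a,1]$.

For smooth densities, this says that $g$ is log-concave and its elasticity $\theta\gamma(\theta)$ is concave. It holds for the uniform density and for all truncated exponential and normal densities. It also holds for truncations of shifted and scaled gamma, Weibull and beta densities that have shape parameters at least one and are positive on $[0,1]$.

A tariff is a nondecreasing, lower semicontinuous function $T:\mathbb R_+\to[0,\infty]$ with $T(0)=0$. Fixed fees, block tariffs and finite menus of packages with free disposal are all allowed. Monotonicity means that no unit is priced below marginal cost. A tariff gives type $\theta$ the utility $v(\theta)=\max_q\{S(\theta,q)-T(q)\}$. Since nobody buys more than the efficient quantity, this *schedule* belongs to
$$\mathcal U=\{v:\ v\text{ is convex and Lipschitz},\ v(0)=0,\ 0\le v'\le W'\}.$$
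Conversely, each $v\in\mathcal U$ is generated by
$$T(q)=\max_\theta\{S(\theta,\min\{q,W'(\theta)\})-v(\theta)\}.$$
This tariff leaves no type more than $v$. For $q=v'(\theta)$ the maximum is attained at $\theta$, by convexity of $v$ above $C'(q)$ and monotonicity of $W-v$ below it. We therefore identify tariffs that generate the same schedule.

Almost every type buys $v'(\theta)$. Her payment and the profit per buyer are
$$\pi_v(\theta)=S(\theta,v'(\theta))-v(\theta),\qquad \Pi[v]=\int\pi_v\,dG .$$
For $v\in\mathcal U$ and $a=C'(v'(\theta))$, convexity gives
$$0\le W(a)-v(a)\le\pi_v(\theta)\le W(\theta)-v(\theta).\tag{1}$$
We also use $\pi_v$ and $\Pi$ on the larger class $\mathcal L$ of nondecreasing Lipschitz functions. Let $\vee$ and $\wedge$ denote the pointwise maximum and minimum. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree, so
$$\Pi[v]-\Pi[v\vee w]=\Pi[v\wedge w]-\Pi[w]=\int_{v<w}(\pi_v-\pi_w)\,dG.\tag{2}$$

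Search is as in Stahl (1989). Independently of type, a share $\lambda\in(0,1)$ of buyers are *shoppers*, who see all tariffs. The others are *nonshoppers*, who visit firms in random order. Their first visit is free, each later visit costs $s>0$, and recall is free. Firms first choose tariffs simultaneously. Buyers then search and accept the best offer they have seen, splitting ties evenly.

Suppose firms draw schedules $v$ independently from a common distribution. With passive beliefs, it is optimal for a nonshopper to stop as soon as she holds an offer worth at least $R(\theta)$, where
$$\mathbb E\,(v(\theta)-R(\theta))^+=s\tag{3}$$
(Kohn and Shavell, 1974). A symmetric *reservation equilibrium* is a distribution on $\mathcal U$ under which almost every schedule is a best reply, given that rivals use this distribution and nonshoppers use this rule.

## 3 Equilibrium

We proceed in three steps. We show that search places a floor under the schedules offered. We then solve the firms' game for an arbitrary floor. Finally, we show that exactly one floor reproduces itself.

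### 3.1 Search

**Lemma 1.** *In any symmetric reservation equilibrium, almost surely $v(\theta)\ge R(\theta)$ for all $\theta$. Hence $R=\mathbb Ev-s$.*

The usual argument considers the firm with the worst offer. Here there may be no such firm, since a tariff that drives some types away may be very attractive to others. The proof in the appendix lets a firm add the options of the schedule $R-c$ to its own, and shows that this pays for some $c>0$ unless the lemma holds.

### 3.2 Pricing above a Floor

A *floor* is a schedule $f\in\mathcal U$ that vanishes near $\theta=0$. In the *floor game*, firms choose $v\in\mathcal U$ with $v\ge f$, and a buyer sees $k\ge1$ random offers with probability $\mu_k$. Finitely many $\mu_k$ are positive, and $0<\mu_1<1$. Our main model has $\mu_1=1-\lambda$ and $\mu_n=\lambda$. Define
$$\Psi(z)=\sum_k\mu_kz^k,\qquad\Phi(z)=\Psi'(z),\qquad\tau(r)=\log\frac{\Phi(r)}{\mu_1},\qquad\bar\tau=\tau(1).$$
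Up to a constant factor, a firm's payoff is
$$J(v)=\int y(\theta,v(\theta))\,\pi_v(\theta)\,dG.\tag{4}$$
Here $y(\theta,\omega)$ is the volume of type-$\theta$ buyers attracted by utility $\omega$. If a rival offers that type less than $\omega$ with probability $z$, then $y(\theta,\omega)\ge\Phi(z)$, with equality when ties have probability zero.

For a schedule $u$ with a Lipschitz derivative, let
$$D[u]=2+(\theta-C'(u'))\gamma-C''(u')u''=1+\frac{\big(g\,(\theta-C'(u'))\big)'}{g}.\tag{5}$$
This is the marginal cost of giving type $\theta$ more utility, including the effect on the quantities of nearby types.

Suppose for a moment that firms use a smooth increasing family $u_\tau$, and that schedule $u_\tau$ attracts $\mu_1e^\tau$ buyers. Equating the gain in sales with the marginal cost of utility gives
$$D[u_\tau]\,\frac{\partial u_\tau}{\partial\tau}=\pi_{u_\tau}.\tag{6}$$
This equation is singular at the monopoly schedule and degenerate where types are excluded. We use it only as motivation. The next lemma supplies the properties that we need. We abbreviate $\pi_{u_\tau}$ to $\pi_\tau$.

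**Lemma 2.** *For every floor $f$ there is a family $(u_\tau)_{\tau\ge0}$ in $\mathcal U$, nondecreasing in $\tau$ and continuous as a map into $C^1[0,1]$. The derivatives $u_\tau'$ are uniformly Lipschitz, $u_\tau'(1)=\bar q$, and the following hold.*

*(a) The schedule $u_0$ is the unique maximizer of $\Pi$ on $\{v\in\mathcal L:v\ge f\}$. Each $u_\tau$ is the unique maximizer on $\{v\in\mathcal L:v\ge u_\tau\}$.*

*(b) $\Pi[u_\tau]=Pe^{-\tau}$, where $P=\Pi[u_0]>0$.*

*(c) For $v\in\mathcal L$ and $\sigma\le\tau$,*
$$\Pi[v\vee u_\sigma]-\Pi[v\vee u_\tau]\le\int_\sigma^\tau\!\!\int_{v<u_t}\pi_t\,dG\,dt.$$

*(d) For $\sigma\le\tau$, $\ u_\tau-u_\sigma\ge M^{-1}\int_\sigma^\tau\pi_t\,dt$. Moreover, $\pi_\tau(\theta)>0$ if and only if $u_\tau(\theta)>0$.*

We build the family by taking small implicit steps in (6). Assumption 1 is used only once, to show that each step preserves convexity and hence incentive compatibility.

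**Proposition 1.** *The floor game has exactly one symmetric equilibrium. Each firm draws a rank $r$ uniformly from $[0,1]$ and offers $u_{\tau(r)}$. Its payoff is $\mu_1P$, and no $v\in\mathcal L$ with $v\ge f$ earns more.*

The appendix contains the proof. The idea behind uniqueness is as follows. In any equilibrium, a firm could let its customers choose between its own tariff and $u_\tau$. That this never pays forces the market to be, on average, at least as competitive as under the family $u_\tau$. Profit is therefore at most $\mu_1P$. But a firm can secure $\mu_1P$ by offering $u_0$. Every inequality along the way must then be an equality, and this identifies the strategy.

Proposition 1 also shows that the family in Lemma 2 is unique, because $u_{\tau(r)}(\theta)$ is a quantile of the equilibrium distribution and $\bar\tau$ can be made arbitrarily large. We write $u^f_\tau$ when the floor matters, and $\|\cdot\|$ for the supremum norm.

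**Lemma 3.** *Let $f$ and $\tilde f$ be floors.*

*(a) If $f\le\tilde f+c$ with $c\ge0$, then $u^f_\tau\le u^{\tilde f}_\tau+ce^{-\tau/M}$.*

*(b) $W-u^f_\tau\le e^{-\tau}\|W-f\|$.*

*(c) For every $\hat\theta$, $\ e^\tau\int_0^{\hat\theta}\pi_\tau\,dG$ is nondecreasing in $\tau$.*

### 3.3 Existence and Uniqueness

We can now state the main result. Here $\Phi(r)=1-\lambda+n\lambda r^{n-1}$.

**Proposition 2.** *In the model of Section 2, under Assumption 1, for every $n\ge2$, $\lambda\in(0,1)$ and $s>0$ there is exactly one symmetric reservation equilibrium. Each firm draws $r$ uniformly from $[0,1]$ and offers $u^f_{\tau(r)}$, where $f$ is the unique floor satisfying*
$$f=\Big(\int_0^1u^f_{\tau(r)}\,dr-s\Big)^+.\tag{7}$$
*The equilibrium has the following properties.*

*(a) Every type weakly prefers a firm of higher rank, and strictly so if she buys a positive amount there. Nonshoppers visit one firm.*

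*(b) At every firm, quantity rises continuously with the type from $0$ to $\bar q$. No firm's schedule is generated by a two-part tariff.*

*(c) Industry profit is $(1-\lambda)\max\{\Pi[v]:v\in\mathcal U,\ v\ge f\}$.*

*(d) No firm gains by deviating to any bounded menu, even one with subsidies or with marginal prices below cost.*

The proof is in the appendix. A higher floor improves every offer, which makes search more attractive and raises the floor again. This feedback could in principle support several equilibria. Lemma 3(a) rules that out, because more generous firms pass on only part of any increase in the floor. The right side of (7) is thus a contraction.

## 4 Welfare Analysis

Let
$$x(r)=\frac{1-\lambda}{1-\lambda+n\lambda r^{n-1}},\qquad\bar x=\int_0^1x(r)\,dr,\qquad t^*=\frac{s}{1-\bar x}.$$
In Atayev (2021, Proposition 1), when the common first-best surplus exceeds $t^*$, a firm of rank $r$ prices at marginal cost and charges the fee $t^*x(r)$.

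**Proposition 3.** *The equilibrium of Proposition 2 has the following properties.*

*(a) The utility of every type at every rank is nondecreasing in $\lambda$ and nonincreasing in $s$. Industry profit moves weakly in the opposite direction.*

*(b) The share of a firm's profit that comes from types below any given cutoff is nondecreasing in its rank.*

*(c) For all $\theta$ and $r$,*
$$\pi_{\tau(r)}(\theta)\le W(\theta)-u_{\tau(r)}(\theta)\le t^*x(r).$$

*(d) With $G_s=\Pr(W(\theta)\le t^*)$,*
$$\Pi[u_{\tau(r)}]\ge t^*x(r)\Big(1-\frac{G_s}{1-\bar x}\Big).$$
*For fixed $n$ and $\lambda$, $G_s=O(\sqrt s)$ as $s\to0$.*

By (c), a buyer's payment and her loss from distorted consumption together never exceed Atayev's fee. By (d), the average payment falls short of that fee by only $O(s^{3/2})$. Thus profit is of order $s$, while deadweight loss is $O(s^{3/2})$. Marginal-cost two-part tariffs are never the equilibrium, but they are its first-order approximation when search is cheap.

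We next compare nonlinear and linear prices. We do so for $s\ge W(1)$, so that nonshoppers visit one firm in either regime. Linear pricing is then the standard game of Varian (1980) and Burdett and Judd (1983). Let $P^L$ be the monopoly profit from a linear price. In the symmetric equilibrium, a firm of rank $r$ charges the lowest price that earns $x(r)P^L$ per buyer.

**Proposition 4.** *Let $s\ge W(1)$. Profit is strictly higher with nonlinear prices than with linear prices. Consumer surplus is strictly lower if $\lambda$ is close enough to one. However, with uniform types there is a demand curve for which consumer surplus is strictly higher if $\lambda$ is close enough to zero.*

When most buyers compare offers, deadweight loss is negligible relative to profit, so buyers lose whatever firms gain. When few compare offers, the efficiency gain from nonlinear prices can be large enough to benefit both sides.

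## 5 Extensions

Proposition 1 allows a general distribution $(\mu_k)$. It therefore covers two other common search technologies.

With *exogenous information*, a buyer sees $k$ offers with probability $\mu_k$ and cannot search again. This is the information structure of Garrett, Gomes and Maestri (2019, 2021). With *noisy search* (Burdett and Judd, 1983), there is a continuum of firms, each round of search yields $k$ offers with probability $\mu_k$, and every round after the first costs $s>0$. Reservation equilibrium is defined as before, with the best offer of a round in place of $v$ in (3).

**Proposition 5.** *Keep the preferences and tariffs of Section 2 and Assumption 1. Let $(\mu_k)$ have finite support with $0<\mu_1<1$.*

*(a) With exogenous information, the unique symmetric equilibrium is that of Proposition 1 with $f=0$.*

*(b) With noisy search, there is exactly one symmetric reservation equilibrium. It is that of Proposition 1 for the unique floor satisfying*
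$$f=\Big(\int_0^1u^f_{\tau(r)}\,\Phi(r)\,dr-s\Big)^+.$$

In (a) the least generous firm offers the monopoly schedule. The family $u_\tau$ does not depend on $(\mu_k)$, and by Lemma 3(b) it converges to $W$. A single path of tariffs thus leads from monopoly to marginal-cost pricing. Buyers' information determines only how firms are spread along it.

## 6 Conclusion

Under our assumptions, a search market with a continuum of privately informed buyers has a single symmetric reservation equilibrium, and its tariffs are ordered by generosity. Firms screen at every positive search cost, and two-part tariffs emerge as an approximation when that cost is small. We have not treated asymmetric equilibria, densities that violate Assumption 1, or markets in which even the lowest type has gains from trade.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By (3),
$$R=\sup_A\{\mathbb E[v\mid A]-s/\Pr(A)\},$$
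where $A$ ranges over events of positive probability. At $\theta$ the supremum is attained by $A=\{v(\theta)>R(\theta)\}$. Each $\mathbb E[v\mid A]$ lies in $\mathcal U$, and $R(0)=-s$. Hence $R+s\in\mathcal U$, and (1) gives $\pi_{R-c}\ge s$ for $c>0$.

Let $V$ be the maximum of the $n$ schedules, and let $z_c(\theta)=\Pr(v(\theta)<R(\theta)-c)$. Consider a firm that draws $v$ from the equilibrium distribution but posts $v\vee(R-c)\in\mathcal U$. This matters only where $v<R-c$.

In equilibrium, a buyer accepts a utility below $R-c$ exactly when $V<R-c$. By symmetry, the expected profit given up is $\frac1n\mathbb E\int_{V<R-c}\pi_V\,dG$. After the deviation, the firm sells to all buyers of an affected type whenever all its rivals offer less than $R-c$. Therefore
$$n\int z_c^n\,\pi_{R-c}\,dG\le\mathbb E\int_{V<R-c}\pi_V\,dG.\tag{8}$$

Put $\varphi=(R-c-V)^+$ and $\delta=\theta-C'(R')$. Then $\varphi(0)=0$ and $0\le\delta\le1$. Also $d\delta\le d\theta$ as measures, since $R$ is convex. Concavity of $S$ in $q$ and integration by parts give
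$$\int_{V<R-c}(\pi_V-\pi_{R-c})\,dG\le\int(\varphi-\delta\varphi')\,dG\le M\int\varphi\,dG.$$
Let $Z(c)=\int z_c^n\,dG$. Since $\mathbb E\varphi=\int_c^\infty z_b^n\,db$, inequality (8) yields
$$(n-1)\,s\,Z(c)\le M\int_c^\infty Z(b)\,db .$$
As $Z$ vanishes for $c\ge W(1)$, Gronwall's inequality gives $Z(c)=0$ for all $c>0$. By continuity in $\theta$, $v\ge R$ almost surely. Then (3) reads $R=\mathbb Ev-s$. ∎

### A.2 Two Auxiliary Lemmas

Call $u\in\mathcal L$ *regular* if $u'$ is Lipschitz, $u(0)=u'(0)=0$ and $u'(1)=\bar q$. For such $u$, the function $\theta-C'(u')$ vanishes at both endpoints. Concavity of $S$ and integration by parts therefore give, for $v\in\mathcal L$,
$$\Pi[v]\le\Pi[u]-\int D[u]\,(v-u)\,dG.\tag{9}$$
If both $u$ and $v$ lie in $\mathcal U$, we may subtract $\kappa\int(v'-u')^2dG$ from the right side, where $\kappa=\frac12\min_{[0,\bar q]}C''$.

**Lemma 4.** *For $f\in\mathcal U$ and $h>0$ there is a regular $u\in\mathcal U$ with $u\ge f$ such that, almost everywhere,*
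$$0\le D[u]\le M,\qquad(u-f)\,D[u]=h\,\pi_u.\tag{10}$$

*Proof.* Fix $\varepsilon\in(0,1)$ and $0<\eta<\varepsilon h/(M+h)$. Let $[\xi]$ be the projection of $\xi$ onto $[0,\bar q]$. For $u\in C^2[0,1]$ write
$$w=u-f+\varepsilon,\qquad\hat\pi=\theta u'-C([u'])-u,$$
$$\hat D=2+(\theta-C'([u']))\gamma-C''([u'])u''.$$
Consider the problem
$$\hat D=\frac{h\min\{\hat\pi^+,W(1)+1\}}{\max\{w,\eta\}},\qquad u(0)=-\frac{\varepsilon}{1+h},\qquad u'(1)=\bar q.$$
It expresses $u''$ as a bounded continuous function of $(\theta,u,u')$. Schauder's theorem, applied in $C^1[0,1]$ to the twice integrated equation, gives a $C^2$ solution. Clearly $\hat D\ge0$.

*Step 1: $w>\eta$.* We have $w(0)=\varepsilon h/(1+h)>\eta$. Suppose $w$ has a minimum of at most $\eta$ at some $\theta^*>0$. If $\theta^*<1$, convexity forces $f$ to be differentiable there with $f'=u'$. If $\theta^*=1$, then $\bar q=u'(1)\le f'(1-)\le\bar q$, so again the slopes agree. In both cases $u$ lies above its tangent at $\theta^*$, so $u''\ge0$ and $\hat D\le M$ there. But $\hat\pi=\pi_f+\varepsilon-w\ge\varepsilon-\eta$ at $\theta^*$, by (1). Hence $\hat D\ge h(\varepsilon-\eta)/\eta>M$, a contradiction.

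*Step 2: $L=W-u$ is nondecreasing.* By Step 1, $L\le W(1)+1$. Wherever $L'=0$ we have $\hat\pi=L$ and $\hat D=1+C''(u')L''$, and so $w\hat D=hL^+$.

Suppose the claim fails, and choose $\theta_1<\theta_2$ to maximize $L(\theta_1)-L(\theta_2)>0$. Then $L(\theta_1)\ge L(0)>0$. At $\theta_2$ we have $L'=0$ and $L''\ge0$; this holds also if $\theta_2=1$, by the boundary condition. Thus $w(\theta_2)\le hL(\theta_2)^+$.

If $\theta_1>0$, then $L'=0$ and $L''\le0$ there, so $w(\theta_1)\ge hL(\theta_1)$. If $\theta_1=0$, the boundary condition gives $w(0)=hL(0)$. Hence $L+w$ is larger at $\theta_1$ than at $\theta_2$. This is impossible, because $L+w=W-f+\varepsilon$ is nondecreasing.

It follows that $u'\le W'$ and $\hat\pi\le L$. Hence $w\hat D=h\hat\pi^+$ everywhere.

*Step 3: $u$ is convex.* The argument is in the spirit of the convex envelope method of Alvarez, Lasry and Lions (1997). If $u$ is not convex, there is an affine function $\ell\le u$ that touches $u$ at two points $\theta_1<\theta_2$ and lies strictly below it between them. Let $\xi$ be its slope, and let $u-\ell$ attain its maximum $b>0$ over $[\theta_1,\theta_2]$ at $\theta^*$.

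We have $\xi=u'(\theta^*)\le W'(\theta^*)<\bar q$. This rules out $\theta_2=1$, which would require $u'(1)\le\xi$. Put $a=C'([\xi])$. Since $\xi\le u'(\theta_1)\le W'(\theta_1)$, we have $a\le\theta_1$. Define
$$d(\theta)=2+(\theta-a)\gamma(\theta),\qquad T_0=\theta\xi-C([\xi])-\ell(\theta),$$
and note that $T_0$ is a constant.

At $\theta_2$ we have $u'=\xi$ and $u''\ge0$, so $d(\theta_2)\ge\hat D(\theta_2)\ge0$. Since $d(a)=2$ and $d$ is concave on $[a,1]$ by Assumption 1, $d>0$ on $[a,\theta_2)$.

At $\theta^*$ we have $u''\le0$, so $\hat D\ge d>0$. Hence $\hat\pi(\theta^*)=T_0-b>0$ and
$$w(\theta^*)<hT_0/d(\theta^*).$$
At $\theta_2$, and at $\theta_1$ if $\theta_1>0$, we have $\hat\pi=T_0>0$ and thus $0<\hat D\le d$. Hence
$$w(\theta_i)\ge hT_0/d(\theta_i).$$
This also holds if $\theta_1=0$, for then $T_0=-u(0)$, $w(0)=hT_0$ and $d(0)=2$.

Now consider
$$f-\varepsilon-\ell+hT_0/d=(u-\ell)-w+hT_0/d .$$
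The left side is convex on $[\theta_1,\theta_2]$, since $d$ is positive and concave. The right side is nonpositive at both endpoints and positive at $\theta^*$. This is a contradiction.

*Step 4: the limit.* We now have $0\le\hat D\le M$ and $0\le u''\le M/(2\kappa)$. Along a sequence $\varepsilon\to0$, the solutions converge in $C^1$ and their second derivatives converge weakly. The limit $u$ is convex, with $u(0)=0$, $u\ge f\ge0$ and $u'\le W'$. So it is a regular element of $\mathcal U$, and $\pi_u\ge0$. Passing to the limit in $w\hat D=h\hat\pi^+$ gives (10). ∎

**Lemma 5.** *Let $u$ and $f$ satisfy the conclusions of Lemma 4, with $D[u]\le m$. Let $\tilde u$ be regular and $\tilde f$ continuous, with $D[\tilde u]\ge0$ and $(\tilde u-\tilde f)D[\tilde u]\ge h\pi_{\tilde u}$ almost everywhere. If $f\le\tilde f+c$ with $c\ge0$, then $u\le\tilde u+cm/(m+h)$.*

*Proof.* Suppose $u-\tilde u$ has maximum $b>0$ at $\theta^*$. Then $\theta^*>0$ and $u'(\theta^*)=\tilde u'(\theta^*)$. Every left neighborhood of $\theta^*$ contains a set of positive measure on which $u''\le\tilde u''$, since otherwise $u-\tilde u$ would be strictly decreasing just below $\theta^*$.

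Choose such points tending to $\theta^*$ at which all the almost-everywhere relations hold. Along a subsequence, $D[u]\to D$ and $D[\tilde u]\to\tilde D$, with $0\le\tilde D\le D\le m$. At $\theta^*$,
$$h(\pi_{\tilde u}-b)=(u-f)D\ge(u-f)\tilde D\ge(\tilde u-\tilde f+b-c)\tilde D\ge h\pi_{\tilde u}+(b-c)\tilde D.$$
So $hb\le(c-b)\tilde D$. This forces $b<c$ and then $hb\le(c-b)m$. ∎

### A.3 Proof of Lemma 2

Fix $h\in(0,\frac12)$. Set $u^0=f$, and obtain $u^j$ from $u^{j-1}$ by Lemma 4. Write $q^j$, $\pi^j$, $\Pi^j$ and $D^j$ for the associated slope, payment, profit and expression (5). With $w^j=u^j-u^{j-1}\ge0$, we have
$$w^jD^j=h\pi^j.\tag{11}$$
Below, $K$ denotes constants that do not depend on $h$.

*Step 1: an energy estimate.* For $j\ge2$, integration by parts gives
$$e_j:=\int(D^j-D^{j-1})\,w^j\,dG=\int\big(C'(q^j)-C'(q^{j-1})\big)(q^j-q^{j-1})\,dG.$$
In particular $e_j\ge2\kappa\int(q^j-q^{j-1})^2dG$. Since $w^j(0)=0$, it follows that $\int|\pi^j-\pi^{j-1}|\,dG\le K\sqrt{e_j}$. Applying (9) at $u^j$ and at $u^{j-1}$, and using (11), gives
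$$0\le(1+h)\Pi^j-\Pi^{j-1}\le e_j.\tag{12}$$

Let $H^j=\log(D^j+h)$, so that $|H^j|\le K|\log h|$. By (11), $w^j=h(\pi^j+w^j)/(D^j+h)$. The ratio $(D^j-D^{j-1})/(D^j+h)$ is at most $1$ and at most $H^j-H^{j-1}$. Hence
$$(D^j-D^{j-1})\,w^j\le h\pi^j(H^j-H^{j-1})+hw^j.$$
Fix a horizon $\tau_1$, let $N=\lfloor\tau_1/h\rfloor+1$, and put $\mathcal E=\sum_{j=2}^Ne_j$. Both $\pi^j$ and $\sum_jw^j$ are at most $W(1)$. Summation by parts and the Cauchy–Schwarz inequality give
$$\mathcal E\le Kh|\log h|\Big(1+\sum_{j=2}^N\sqrt{e_j}\Big)\le Kh|\log h|+K\sqrt h\,|\log h|\sqrt{\mathcal E}.$$
Therefore $\mathcal E\to0$ as $h\to0$.

*Step 2: compactness.* By (10), the $q^j$ with $j\ge1$ have Lipschitz constant at most $M/(2\kappa)$. For $1\le i\le j$, the strengthened form of (9) and the first inequality of (12) give
$$\kappa\int(q^j-q^i)^2dG\le\Pi^i-\Pi^j\le(j-i)\,h\,W(1).$$
By the Arzelà–Ascoli argument, along a sequence $h\to0$ the schedules $u^{\lfloor\tau/h\rfloor+1}$ converge in $C^1$, locally uniformly in $\tau$. The limit $u_\tau$ has the monotonicity and regularity stated in the lemma, and $u_0\ge f$.

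*Step 3: part (d).* By (11), $Mw^j\ge h\pi^j$. Summing and passing to the limit gives the first claim.

For the second, let $\zeta(\theta)=3\theta^2-2\theta^3$. For all sufficiently small $\eta>0$, the function $\tilde u=W-\eta\zeta$ is regular, with $D[\tilde u]\ge\frac12$ and $\pi_{\tilde u}\le\eta\zeta$. It thus satisfies the hypothesis of Lemma 5 with $\tilde f=W-(1+2h)\eta\zeta$.

The function $W-f$ is nondecreasing, and near zero it equals $W$, which is of order $\theta^2$. So $f\le W-\eta_0\zeta$ for some small $\eta_0>0$. Lemma 5 with $c=0$ gives $u^j\le W-\eta_0(1+2h)^{-j}\zeta$ by induction. Hence $u_\tau<W$ on $(0,1]$.

If $u_\tau(\theta)>0$, then $u'_\tau(\theta)>0$, and (1) gives $\pi_\tau(\theta)>0$. If $u_\tau(\theta)=0$, then $u_\tau'(\theta)=0$ and $\pi_\tau(\theta)=0$.

*Step 4: parts (a) and (b).* If $v\ge f$, then (9) and (11) give $\Pi[v]\le(1+h)\Pi^1$. In the limit, $\Pi[v]\le\Pi[u_0]$. If $v\ge u_\tau$, then (9) gives $\Pi[v]\le\Pi^j+M\|u^j-u_\tau\|$. In the limit, $\Pi[v]\le\Pi[u_\tau]$. The maximizers are unique, because $S$ is strictly concave in $q$ and adding a constant to a schedule changes its profit.

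Summing (12) and using $\mathcal E\to0$ gives $\Pi[u_\tau]-\Pi[u_0]=-\int_0^\tau\Pi[u_t]\,dt$. Also $u_0>0$ near $\theta=1$, so $P>0$ by (d). This proves (b).

*Step 5: part (c).* Let $\hat v=(v\vee u^{j-1})\wedge u^j$. Then $0\le u^j-\hat v\le w^j\mathbf 1\{v<u^j\}$. By (2), (9) and (11),
$$\Pi[v\vee u^{j-1}]-\Pi[v\vee u^j]=\Pi[\hat v]-\Pi[u^j]\le h\int_{v<u^j}\pi^j\,dG.$$
Sum over $j$ and let $h\to0$. The left side converges, since $C^1$ convergence of $u^j$ implies almost-everywhere convergence of $(v\vee u^j)'$. Fatou's lemma gives (c) with the set $\{v\le u_t\}$ in place of $\{v<u_t\}$. For each $\theta$, the set of $t$ with $u_t(\theta)=v(\theta)$ is an interval, over which $\pi_t(\theta)$ integrates to zero by (d). So the two versions coincide. ∎

### A.4 Proof of Proposition 1

**Existence.** The argument is an integrated version of Weierstrass's sufficiency proof by a field of extremals.

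By Lemma 2(d), $u_\tau(\theta)$ is strictly increasing in $\tau$ wherever it is positive. So ties with rivals have positive probability only at zero utility, where payments vanish almost everywhere. Away from such ties,
$$y(\theta,\omega)=\mu_1\Big(1+\int_0^{\bar\tau}e^\tau\,\mathbf 1\{u_\tau(\theta)<\omega\}\,d\tau\Big).$$
In particular $J(u_\tau)=\mu_1e^\tau\Pi[u_\tau]=\mu_1P$ for $\tau\le\bar\tau$.

Take $v\in\mathcal L$ with $v\ge f$, and define
$$\alpha(\tau)=\Pi[v\vee u_\tau]-\Pi[u_\tau],\qquad\beta(\tau)=\int_{v>u_\tau}\pi_\tau\,dG.$$
By (2), $\alpha+\beta=\int_{v>u_\tau}\pi_v\,dG$. By Lemma 2(b) and (c), $\alpha(\tau)-\int_0^\tau\beta$ is nondecreasing. Hence
$$\frac{J(v)}{\mu_1}=\Pi[v]+\int_0^{\bar\tau}e^\tau(\alpha+\beta)\,d\tau\le\Pi[v]-\alpha(0)+e^{\bar\tau}\alpha(\bar\tau).$$
By (2) and Lemma 2(a), $\Pi[v]-\alpha(0)=\Pi[v\wedge u_0]\le P$ and $\alpha(\bar\tau)\le0$. So $J(v)\le\mu_1P$.

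**Uniqueness.** Take any symmetric equilibrium, with random schedule $v$ and payoff $J^*$. Offering $u_0$ earns at least $\mu_1P$, so $J^*\ge\mu_1P$.

Let $V$ be the maximum of $k$ independent copies of $v$, where $k$ has distribution $(\mu_k)$. For almost every type, the payment to the winning firm is $\pi_V$. By symmetry, for any schedule $w$,
$$\mathbb E\int_{v<w}y(\theta,v)\,\pi_v\,dG=\mathbb E\int_{V<w}\pi_V\,dG,\qquad J^*=\mathbb E\,\Pi[V].\tag{13}$$

*Step 1: adding $u_\tau$ does not pay.* Let $z_\tau(\theta)=\Pr(v(\theta)<u_\tau(\theta))$, so that $\Pr(V(\theta)<u_\tau(\theta))=\Psi(z_\tau(\theta))$. Define
$$A(\tau)=\int_0^\tau\!\!\int\Psi(z_t)\,\pi_t\,dG\,dt.$$
By (2) and Lemma 2(a), $\Pi[V]\le\Pi[V\vee u_0]$. Lemma 2(c) then gives
$$\mathbb E\,\Pi[V]-\mathbb E\,\Pi[V\vee u_\tau]\le A(\tau).\tag{14}$$
The deviation from $v$ to $v\vee u_\tau\in\mathcal U$ is unprofitable. Taking expectations, and using $y(\theta,u_\tau)\ge\Phi(z_\tau)$ together with (13), (2) and (14), we get
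$$\int z_\tau\Phi(z_\tau)\,\pi_\tau\,dG\le\mathbb E\int_{V<u_\tau}\pi_V\,dG\le\int\Psi(z_\tau)\,\pi_\tau\,dG+A(\tau).$$
Put $\Lambda(z)=z\Phi(z)-\Psi(z)=\sum_k(k-1)\mu_kz^k$ and $B(\tau)=e^\tau A(\tau)/P$. By Lemma 2(b), $d\nu_\tau=e^\tau\pi_\tau\,dG/P$ is a probability measure. The last inequality reads
$$\int\Lambda(z_\tau)\,d\nu_\tau\le B(\tau).\tag{15}$$

*Step 2: an upper bound on profit.* The function $\chi=\Psi\circ\Lambda^{-1}$ is increasing on $[0,\infty)$, with $\chi'(\Lambda(z))=\Phi(z)/(z\Phi'(z))$. The elasticity of a polynomial with nonnegative coefficients, at least two of them positive, is strictly increasing. So $\chi$ is strictly concave. Jensen's inequality and (15) give, for almost every $\tau$,
$$B'=B+\int\Psi(z_\tau)\,d\nu_\tau\le B+\chi\Big(\int\Lambda(z_\tau)\,d\nu_\tau\Big)\le B+\chi(B).\tag{16}$$
Let $I(b)=\log\big(\Phi(\Lambda^{-1}(b))/\mu_1\big)$. This function is continuous, with $I(0)=0$ and $I'(b)=1/(b+\chi(b))$ for $b>0$. Since $B$ is nondecreasing and locally Lipschitz with $B(0)=0$, (16) shows that $I(B(\tau))$ is $1$-Lipschitz. In particular $I(B(\bar\tau))\le\bar\tau$, that is, $B(\bar\tau)\le\Lambda(1)=\Phi(1)-1$. By (13), (14) and Lemma 2(a) and (b),
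$$J^*\le\mathbb E\,\Pi[V\vee u_{\bar\tau}]+A(\bar\tau)\le Pe^{-\bar\tau}\big(1+B(\bar\tau)\big)\le\mu_1P.\tag{17}$$

*Step 3: the distribution for each type.* Since $J^*\ge\mu_1P$, equality holds throughout (17). By Lemma 2(a), $V\le u_{\bar\tau}$ almost surely. Also $I(B(\tau))=\tau$ on $[0,\bar\tau]$, so $B(\tau(r))=\Lambda(r)$ and equality holds almost everywhere in (16). Strict concavity of $\chi$ gives
$$\Pr\big(v(\theta)<u_{\tau(r)}(\theta)\big)=r$$
for almost every $(\theta,r)$ with $u_{\tau(r)}(\theta)>0$. Together with $0\le v\le u_{\bar\tau}$, this shows that $r\mapsto u_{\tau(r)}(\theta)$ is the quantile function of $v(\theta)$ for almost every $\theta$. By continuity, this holds for every $\theta$.

Let $V^*$ be the best offer under the strategy in the proposition. Then $V(\theta)$ and $V^*(\theta)$ have the same distribution for every $\theta$, and $u_0\le V\le u_{\bar\tau}$ almost surely.

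*Step 4: the joint distribution.* Define $Q(\theta,u_\tau(\theta))=u_\tau'(\theta)$. This is unambiguous, because a positive utility determines $\tau$ and zero utility implies zero slope. For any polynomial $\varphi$, differentiate the identity $\mathbb E\varphi(V(\theta))=\mathbb E\varphi(V^*(\theta))$. For almost every $\theta$ this gives
$$\mathbb E[\varphi'(V)V']=\mathbb E[\varphi'(V)\,Q(\theta,V)].$$
Hence $\mathbb E[V'(\theta)\mid V(\theta)]=Q(\theta,V(\theta))$. By the conditional Jensen inequality, $\mathbb E\,\Pi[V]\le\mathbb E\,\Pi[V^*]$. Both sides equal $\mu_1P$, and $S$ is strictly concave in $q$. So almost surely $V'=Q(\theta,V)$ for almost every $\theta$.

Fix such a realization. On the interval $\{V>0\}$, define the continuous function $t(\theta)$ by $u_{t(\theta)}(\theta)=V(\theta)$. By Lemma 2(d), locally there is a constant $c>0$ such that
$$c\,|t(\theta')-t(\theta)|\le|u_{t(\theta')}(\theta')-u_{t(\theta)}(\theta')|=|V(\theta')-u_{t(\theta)}(\theta')|.$$
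The right side is at most $\bar q\,|\theta'-\theta|$, and it is $o(|\theta'-\theta|)$ for almost every $\theta$. Thus $t$ is locally Lipschitz with zero derivative almost everywhere, so it is constant. By continuity and monotonicity, $V=u_t$ on all of $[0,1]$.

Since $k=1$ has positive probability, $v$ itself is almost surely a member of the family. The distribution of its index is determined by that of $v(1)$, because $u_t(1)$ is strictly increasing in $t$. ∎

### A.5 Proof of Lemma 3

The family is unique, so we may use the scheme of Section A.3 with a common sequence $h\to0$ for both floors.

For (a), Lemma 5 with $m=M$ gives $u^j\le\tilde u^j+c(1+h/M)^{-j}$.

For (b), note that $u=f=W$ satisfies (10), with $D[W]=1$. Apply Lemma 5 to this pair, with $m=1$, $\tilde u=u^j$ and $\tilde f=u^{j-1}$. This gives $\|W-u^j\|\le\|W-u^{j-1}\|/(1+h)$.

For (c), let $\delta^j=\theta-C'(q^j)\ge0$. Concavity of $S$, integration by parts and (11) give
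$$\int_0^{\hat\theta}(\pi^j-\pi^{j-1})\,dG\ge\int_0^{\hat\theta}\big(\delta^j(w^j)'-w^j\big)\,dG=(g\delta^jw^j)(\hat\theta)-h\int_0^{\hat\theta}\pi^j\,dG.$$
So $(1+h)^j\int_0^{\hat\theta}\pi^j\,dG$ is nondecreasing in $j$. All three claims follow as $h\to0$. ∎

### A.6 Proof of Proposition 2

The set $X=\{f\in\mathcal U:f\le(W-s)^+\}$ consists of floors and is complete in the supremum norm. Let $\Gamma f$ be the right side of (7). Then $\Gamma$ maps every floor into $X$. By Lemma 3(a), it is a contraction with modulus at most $\int_0^1e^{-\tau(r)/M}dr<1$. So (7) has exactly one solution.

Take any symmetric reservation equilibrium. By Lemma 1, $f=R^+=(\mathbb Ev-s)^+$ lies in $X$, and $v\ge f$ almost surely. As long as a firm offers a schedule above $f$, all nonshoppers stop at their first firm, so its profit is $J/n$. The strategy is therefore an equilibrium of the floor game. By Proposition 1 it is the one stated, and $f=\Gamma f$. This proves uniqueness.

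Conversely, let $f=\Gamma f$ and let firms use the stated strategy. Then $v\ge f\ge\mathbb Ev-s$, so $R=\mathbb Ev-s$ solves (3) and $f=R^+$. Any tariff or bounded menu generates a nonnegative schedule $w\in\mathcal L$. Where $w<f$, the deviator makes no sales, since nonshoppers move on and every rival offers more. As $\pi_f\ge0$, its profit is at most $J(w\vee f)/n\le(1-\lambda)P/n$. This proves existence and (d).

Parts (a) and (c) and the first claim of (b) follow from Lemmas 1 and 2. A two-part tariff with unit price $p$ and fee $t$ generates the schedule $(W((\theta-p)^+)-t)^+$. Slope $\bar q$ at $\theta=1$ requires $p=0$ and $t<W(1)$. Continuity of the slope then requires $t=0$, which yields zero profit. So no $u_\tau$ has this form. ∎

### A.7 Proof of Proposition 3

For (a), the family $u^f_\tau$ depends on neither $\lambda$ nor $s$, while $\tau(r)$ is nondecreasing in $\lambda$. By Lemma 3(a) with $c=0$, $u_\tau^f$ and $\Gamma f$ are monotone in $f$. Moreover, $\Gamma f$ is nondecreasing in $\lambda$ and nonincreasing in $s$. Iterating from $f=0$ shows that the fixed point inherits these properties, and so does $u^f_{\tau(r)}$. The claim on profit follows from Proposition 2(c).

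Part (b) follows from Lemmas 2(b) and 3(c).

For (c), note that $e^{-\tau(r)}=x(r)$. By (7) and Lemma 3(b), $\|W-f\|\le\bar x\|W-f\|+s$. So $\|W-f\|\le t^*$. Now apply Lemma 3(b) again, together with (1).

For (d), part (c) implies $f=\int_0^1u_{\tau(r)}dr-s$ on $\{W>t^*\}$. There, concavity of $S$ gives $\pi_f\ge\int_0^1\pi_{\tau(r)}dr+s$. Elsewhere $\pi_f\ge0\ge\int_0^1\pi_{\tau(r)}dr+s-t^*$, again by (c). Hence
$$P\ge\Pi[f]\ge\bar xP+s-t^*G_s.$$
Rearranging and multiplying by $x(r)$ gives the bound. Finally, $G_s=O(\sqrt s)$ because $W(\theta)\ge\theta^2/(2\max_{[0,\bar q]}C'')$. ∎

### A.8 Proof of Proposition 4

Here $f=0$, so $u_0$ is the unique monopoly schedule and does not depend on $\lambda$. It is not generated by a linear price, so $P>P^L$. Industry profits are $(1-\lambda)P$ and $(1-\lambda)P^L$, which proves the first claim.

Let $\Delta(r)$ be the deadweight loss per buyer at a firm of rank $r$. The rank of the offer that a buyer ends up with has density $\Phi(r)=(1-\lambda)/x(r)$. With nonlinear prices, consumer surplus therefore falls short of $\int W\,dG$ by
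$$(1-\lambda)\Big(P+\int_0^1\frac{\Delta(r)}{x(r)}\,dr\Big).$$
The same formula holds for linear prices, with $P^L$ in place of $P$. In the bounds below, $K$ does not depend on $\lambda$ or $r$.

With nonlinear prices, $W'-u'_{\tau(r)}$ is nonnegative, uniformly Lipschitz, and zero at $\theta=0$. By Lemma 3(b), its integral is at most $W(1)x(r)$. Its maximum is thus at most $K\sqrt{x(r)}$, and
$$\Delta(r)\le K\int(W'-u_{\tau(r)}')^2\,d\theta\le Kx(r)^{3/2}.$$
With linear prices, the price at rank $r$ is at most $x(r)$ times the lowest monopoly price, because demand is decreasing. So $\Delta(r)\le Kx(r)^2$.

As $\lambda\to1$, $x(r)\to0$ for every $r>0$. The integral term vanishes in both regimes, and $P>P^L$ gives the second claim.

For the last claim, let $g=1$. Choose $C$ on $[0,\bar q]$ to be the convex conjugate of
$$W(\theta)=\theta^2(1+b-\theta)^{-0.99},\qquad b>0.$$
This is admissible, since $W(0)=W'(0)=0$ and $W''>0$. Write $\overline W=\int_0^1W$. The nonlinear monopoly schedule has $C'(q)=(2\theta-1)^+$. Thus $u_0(\theta)=\frac12W((2\theta-1)^+)$, and consumer surplus is $\overline W/4$.

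Market demand at a linear price $p$ is $W(1-p)=(1-p)^2(p+b)^{-0.99}$. Its elasticity is
$$\frac{2p}{1-p}+\frac{0.99\,p}{p+b},$$
which is strictly increasing. So the linear monopoly price is unique and at least $1/201$. Consumer surplus at that price is at most $\int_{1/201}^1dp/p<6$.

As $b\to0$, $\overline W$ tends to $\int_0^1(1-p)^2p^{-0.99}dp>98$. Fix $b$ so small that $\overline W/4>6$. As $\lambda\to0$, each regime converges to its monopoly outcome, and the claim follows. ∎

### A.9 Proof of Proposition 5

Part (a) is Proposition 1 with $f=0$.

For (b), take a symmetric reservation equilibrium. The best offer $V$ of a round lies in $\mathcal U$. As in Section A.1, $R+s\in\mathcal U$ and $\pi_R\ge s$. With a continuum of firms, no buyer ever accepts less than $R$. If $v<R$ somewhere, then $v\vee R$ loses no sales and gains profitable ones from buyers who see only this firm in their first round. So $v\ge R$ almost surely, and $R=\mathbb EV-s$.

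The best rank in a round has density $\Phi$. Section A.6 now applies with $\Phi(r)\,dr$ in place of $dr$, and with contraction modulus $\int_0^1e^{-\tau(r)/M}\Phi(r)\,dr<1$. ∎
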